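\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NM}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\overset{p}{\to}}
\newcommand{\toD}{\overset{d}{\to}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Zero Regret for\\ Online Moment Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a parameter is estimated from several data sources, the best division of
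the sampling budget depends on unknown quantities. Gupta, Lipton, and Childers
(2024) study this problem for semiparametric moment models. Their main result is
that two plug-in policies, Explore-then-Commit and Explore-then-Greedy, attain
the asymptotic variance of the best fixed allocation. We give a short proof that
treats both policies at once. It examines only the first round in which the
estimated allocation is inaccurate. A counting argument shows that the data
available in that round suffice for an accurate estimate, so with high
probability there is no such round. The probabilistic tools are two classical
second-moment inequalities and the central limit theorem for i.i.d.\ sums. The
proof also covers optimal allocations that discard some moments. We show by
counterexample that the printed hypotheses are too weak in two places, and there
we assume what the original proof uses.
\end{abstract}

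\section{Introduction}

An analyst who combines data sources must often decide how much to sample from
each. The decision affects the variance of the final estimate, and making it well
requires knowing the distributions being sampled. A natural remedy is to take a
small pilot sample, estimate the best proportions, and steer the remaining
queries toward them.

\citet{glc24}, henceforth GLC, analyze this remedy for the generalized method of
moments (GMM) with estimated nuisance functions. Their Theorems~1--3 say that it
loses nothing to first order, whether the proportions are estimated once, a
bounded number of times, or after batches of any size. Their proof develops a
uniform law of large numbers twice, in probability and almost surely. It also
uses a stable martingale central limit theorem, a covering of the simplex of
allocations, and a separate argument for each theorem.

The main difficulty is that estimation and allocation depend on each other. The
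estimates are accurate if the important sources have been sampled often, and
those sources are sampled often if the estimates are accurate. In this work, we
resolve the dependence by stopping at the \emph{first mistake}, the first round
whose estimated allocation is far from the optimum. Until then, every important
source has received a fixed share of the queries, for a deterministic reason. One
consistency statement, applied at this one random time, shows that the mistake is
unlikely to occur. No almost sure limit theory is needed, and the number of
rounds enters only through the nuisance estimator.

We first state consistency at a random time and asymptotic normality
(Section~\ref{sec:setup}). Both come from writing GMM in terms of per-moment
averages, whose limits do not depend on the policy. We then prove the three
theorems together (Section~\ref{sec:online}). Appendices~\ref{app:cons}
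and~\ref{app:norm} complete the proof, which uses no result of GLC. The other two
appendices contain an extension and the counterexamples that force us to correct
the printed hypotheses (Remarks~\ref{rem:bias} and~\ref{rem:pairs}).

\section{Related Work}

Rules that track an estimated allocation are common in the bandit literature. Our
counting step bounds each count from above and obtains lower bounds because the
counts have a known sum. We take this device from the tracking lemmas of
\citet{gk16}; see also \citet{ags08}. The rules of \citet{gk16} force exploration
throughout, so their estimates converge whatever the allocation does. Here
exploration stops, and the GMM weights depend on the allocation.

Our normality proof replaces random sample sizes by deterministic ones, following
\citet{anscombe52} and \citet{renyi57}. \citet{mp00} treat estimation after
adaptive allocation in this spirit. The compactness and linearization steps are
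standard for GMM \citep{hansen82,nm94}, and the variational formula for the
variance is standard in optimal design \citep{puk93}. Fitting nuisances on past
data to obtain martingale errors appears in \citet{lv16}, as a sequential form of
sample splitting \citep[cf.][]{dml18}. \citet{blv20} show that rates in
probability need not pass to Ces\`aro means, and Example~\ref{ex:bias} adapts
their construction.

The closest works are GLC and their parametric predecessor \citep{glc21}, which
controls all greedy rounds through a concentration inequality for GMM. We know of
no other proofs. The framework, the policies, and the zero-regret statement are
theirs. We contribute (1) the reduction to a single random time, an application
of the familiar first-exit argument; (2) a bound on the GMM weights that holds up
to the boundary of the simplex; and (3) the two corrections.

\section{Online Moment Selection}\label{sec:setup}

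\subsection{Setup}

There are $K$ sources, with laws $\PP^{(1)},\dots,\PP^{(K)}$, and a budget of $T$
queries. At time $t$ the agent uses the history $H_{t-1}$ to choose a source
$A_t$ and receives a fresh draw $Z_t\sim\PP^{(A_t)}$. Let $N_d(t)$ count the
queries to source $d$ up to time $t$, and let $\kappa_t=N(t)/t$, a point of the
simplex $\Delta$. Every policy below starts by querying each source $n$ times,
which takes until time $t_0=Kn$. We assume that $n\to\infty$ and $n/T\to0$ as
$T\to\infty$.

\paragraph{Notation.}
The operators $\E_{t-1}$ and $\Var_{t-1}$ condition on $H_{t-1}$ and $A_t$. We
write $\odot$ for the entrywise product, $\preceq$ for the semidefinite order,
and w.h.p.\ for ``with probability tending to one''. The letters $c$ and $C$
denote positive constants.

\paragraph{The moment conditions.}
The model has moments $\psi_i(Z;\theta,\eta)$, $i\in[M]$, with mean zero at the
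true parameter $\theta^*\in\Theta\subset\R^p$ and the true nuisance $\eta^*$. The
target is $\beta^*=f(\theta^*)$. Source $d$ reveals the moments in
$I_d\subset[M]$, and these sets cover $[M]$. A pair $(i,l)$, possibly with $i=l$,
is \emph{observable} if some $I_d$ contains both indices. Put
\[
w^{il}_t=\one\{i,l\in I_{A_t}\},\qquad
m_{il}(\kappa)=\sum_d\kappa_d\one\{i,l\in I_d\},\qquad
\nu_{il}(t)=\sum_{u\le t}w_u^{il}=t\,m_{il}(\kappa_t).
\]
A pair is \emph{active} at $\kappa$ if $m_{il}(\kappa)>0$, and moment $i$ is
active if $(i,i)$ is. Let $\mu_i(\theta)$, $G_{ik}(\theta)$, and
$\Gamma_{il}(\theta)$ be the means of $\psi_i$, $\partial_{\theta_k}\psi_i$, and
$\psi_i\psi_l$ at $(\theta,\eta^*)$. As in GLC, these are the same for every
source that reveals the moments involved. We set $\Gamma_{il}=0$ for unobservable
pairs, and write $G=G(\theta^*)$, $\Gamma=\Gamma(\theta^*)$, and
$h=\nabla f(\theta^*)$.

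\paragraph{The variance of an allocation.}
With $D(\kappa)=\operatorname{diag}(m_{ii}(\kappa))$ and
$\Omega(\kappa)=m(\kappa)\odot\Gamma$, define
\begin{gather}
B(\kappa)=\Omega(\kappa)^{-1}D(\kappa),\qquad W(\kappa)=D(\kappa)B(\kappa),
\qquad F(\kappa)=G^\top W(\kappa)G,\nonumber\\
V_*(\kappa)=\sup_{v\in\R^p}\{2h^\top v-v^\top F(\kappa)v\}\in[0,\infty].
\label{eq:V}
\end{gather}
The inverse is taken on the active moments and padded with zeros. If $F(\kappa)$
is invertible, then $V_*(\kappa)=h^\top F(\kappa)^{-1}h$. So \eqref{eq:V} agrees
with the formula of GLC wherever theirs is defined.

\paragraph{The estimators.}
The nuisance estimate $\wh\eta_{t-1}$ is a function of $H_{t-1}$, with error
$\rho_t=\|\wh\eta_{t-1}-\eta^*\|$. Let $g_t(\theta)$ have entries
$w_t^{ii}\psi_i(Z_t;\theta,\wh\eta_{t-1})$, and put
\[
\wh g_t(\theta)=\frac1t\sum_{u\le t}g_u(\theta),\qquad
\wh\Omega_t(\theta)=\frac1t\sum_{u\le t}g_u(\theta)g_u(\theta)^\top .
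\]
Two-step GMM takes a minimizer $\widetilde\theta_t$ of $\|\wh g_t\|^2$, then a
minimizer $\wh\theta_t$ of
$\wh g_t^\top\wh\Omega_t(\widetilde\theta_t)^{-1}\wh g_t$, and returns
$\wh\beta_t=f(\wh\theta_t)$. For $t\ge t_0$, the per-moment and per-pair averages
are
\[
\bar g_t(\theta)=D(\kappa_t)^{-1}\wh g_t(\theta),\qquad
\bar\Gamma_{t,il}=\wh\Omega_{t,il}(\wh\theta_t)/m_{il}(\kappa_t)\quad(0/0=0).
\]
Let $\wh F_t$ and $\wh V_t$ be $F$ and $V_*$ with $(h,G,\Gamma)$ replaced by
$(\nabla f(\wh\theta_t),\nabla\bar g_t(\wh\theta_t),\bar\Gamma_t)$. This is
Definition~3 of GLC. The estimated allocation $\wh k_t$ minimizes $\wh V_t$ over
$\Delta$. Ties are broken by a fixed measurable rule, and an undefined estimate
takes a default value.

\subsection{Assumptions and Regret}

\begin{assumption}[Smoothness]\label{as:smooth}
The set $\Theta$ is compact, $\theta^*$ is interior, and $f$ is continuously
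differentiable at $\theta^*$. There are a constant $L$ and a function $\Lambda$
such that, under each $\PP^{(d)}$, $\E\Lambda(Z)^2\le L$ and every function $a$
among $\psi_i$, $\partial_{\theta_k}\psi_i$, $\psi_i\psi_l$ with $i,l\in I_d$
satisfies, for all $\theta,\theta',\eta$,
\begin{gather*}
\E\,a(Z;\theta,\eta^*)^2<\infty,\qquad
|a(Z;\theta,\eta)-a(Z;\theta',\eta)|\le\Lambda(Z)\|\theta-\theta'\|,\\
\E\{a(Z;\theta,\eta)-a(Z;\theta,\eta^*)\}^2\le L\|\eta-\eta^*\|^2.
\end{gather*}
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
(a) Each block $(\Gamma_{il})_{i,l\in I_d}$ is invertible; (b) $V_*$ has a unique
minimizer $\kappa^*$, and $F(\kappa^*)$ is invertible; and (c) if
$\mu_i(\theta)=0$ for all $i$ active at $\kappa^*$, then $\theta=\theta^*$.
\end{assumption}

\begin{assumption}[Nuisance estimation]\label{as:nuis}
(a) $\rho_t\toP0$, and $\E\rho_t^{2+\delta}\le C$ for some $\delta>0$; and
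(b) $\sum_{t\le T}\E_{t-1}g_t(\theta^*)=o_p(\sqrt T)$.
\end{assumption}

Because the policy depends on $T$, limits in $t$ are understood uniformly over
$T\ge t$. Part (a) and uniform integrability give $\E\rho_t^2\to0$, and hence
\begin{equation}\label{eq:cesaro}
\E\Big[\frac1t\sum_{u\le t}\rho_u^2\Big]\to0\qquad(t\to\infty).
\end{equation}
The nuisance estimator is \emph{strongly consistent} if
$\max_{t\le u\le T}\rho_u\toP0$ as $t\to\infty$. For a single infinite sequence
this is almost sure convergence. The \emph{regret} $R_\infty$ is the second
moment of the limit law of $\sqrt T(\wh\beta_T-\beta^*)$, minus $V_*(\kappa^*)$.

\begin{remark}
Assumptions~\ref{as:smooth}, \ref{as:oracle}, and~\ref{as:nuis}(a) restate
Property~1 and Assumptions~3 and~6 of GLC. We have made explicit what their
argument takes for granted: $\theta^*$ is interior, the inverses exist,
identification concerns the means of the moments, and limits are uniform in the
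horizon. They require identification by the moments that the running policy keeps
sampling at a positive rate. Since their proof concludes that
$\kappa_T\toP\kappa^*$, those moments are active at $\kappa^*$. Our version does
not refer to the policy, and we do not assume that $\kappa_T$ converges.
\end{remark}

\begin{remark}[First correction]\label{rem:bias}
Under Neyman orthogonality, the entries of $\E_{t-1}g_t(\theta^*)$ are
second-order remainders $R_t$. Assumption~\ref{as:nuis}(b) then follows by
Markov's inequality from $\E|R_t|=o(t^{-1/2})$, which is the bound GLC use in
their Lemma~6. Their Assumption~4 asks only for $R_t=o_p(t^{-1/2})$ and bounded
$(1+\delta)$th moments. That does not imply the bound, and all three theorems can
fail under it (Example~\ref{ex:bias}). If the moment condition is placed on
$\sqrt t\,R_t$, their assumption implies ours.
\end{remark}

\subsection{Consistency and Asymptotic Normality}

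A \emph{random time} is any random variable $\tau=\tau_T$ with values in
$\{t_0,\dots,T\}$. Estimation at $\tau$ succeeds if the important sources have
been sampled often and the nuisance errors are small on average.

\begin{definition}
A random time $\tau$ is \emph{balanced} if $\kappa_\tau\ge\kappa^*/(2K)$
coordinatewise w.h.p. An observable pair $(i,l)$ is \emph{clean} at $\tau$ if
\begin{equation}\label{eq:clean}
\frac1{\nu_{il}(\tau)}\sum_{t\le\tau}w_t^{il}\rho_t^2\toP0 .
\end{equation}
\end{definition}

\begin{proposition}[Consistency]\label{prop:cons}
Suppose that (i) Assumptions~\ref{as:smooth}--\ref{as:nuis} hold; (ii) $\tau$ is
balanced; and (iii) every pair $(i,i)$ is clean at $\tau$. Then
$\wh\theta_\tau\toP\theta^*$. If every observable pair is clean at $\tau$, then
also $\wh k_\tau\toP\kappa^*$.
\end{proposition}

\begin{proposition}[Asymptotic normality]\label{prop:norm}
Suppose that (i) Assumptions~\ref{as:smooth}--\ref{as:nuis} hold;
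(ii) $\kappa_T\toP\kappa^*$; and (iii) every pair $(i,i)$ is clean at $T$. Then
$\sqrt T(\wh\beta_T-\beta^*)\toD\NM(0,V_*(\kappa^*))$.
\end{proposition}

We prove these in Appendices~\ref{app:cons} and~\ref{app:norm}.

\section{Online Data Collection}\label{sec:online}

\subsection{Explore-then-Commit and Explore-then-Greedy}

Fix deterministic times $t_0<t_1<\dots<t_J=T$, which may depend on $T$. At each
$t_j$ with $j<J$, the agent computes $\wh k_{t_j}$. It then collects a batch so
that $N(t_{j+1})$ is nearest to $t_{j+1}\wh k_{t_j}$, in Euclidean distance, among
the integer vectors $N\ge N(t_j)$ with sum $t_{j+1}$. The order of the queries
within a batch is arbitrary. Explore-then-Commit is the case $J=1$, and
Explore-then-Greedy is the case of equal batches.

\begin{lemma}[No overshoot]\label{lem:track}
For all $j<J$ and $d$,
$N_d(t_{j+1})\le\max\{N_d(t_j),\,t_{j+1}\wh k_{t_j,d}+1\}$.
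\end{lemma}

\begin{proof}
The entries of $x=N(t_{j+1})-t_{j+1}\wh k_{t_j}$ sum to zero. If the bound fails,
then the batch queries source $d$ and $x_d>1$, so $x_{d'}<0$ for some $d'$.
Moving one query from $d$ to $d'$ changes $\|x\|^2$ by $2(1-x_d+x_{d'})<0$, a
contradiction.
\end{proof}

GLC project over real vectors and leave rounding implicit. The lemma covers that
version too: moving a small amount gives the bound without the $+1$, which leaves
room for rounding.

The next lemma is the only place where the number of batches matters.

\begin{lemma}\label{lem:clean}
Let Assumption~\ref{as:nuis}(a) hold, and let $\tau$ take values in
$\{t_0,\dots,t_J\}$. An observable pair $(i,l)$ is clean at $\tau$ if either
(i) $J=O(1)$ and $m_{il}(\kappa_\tau)\ge c$ w.h.p.; or (ii) the nuisance
estimator is strongly consistent.
\end{lemma}

\begin{proof}
Under (i), the ratio in \eqref{eq:clean} is w.h.p.\ at most
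$c^{-1}\sum_jt_j^{-1}\sum_{t\le t_j}\rho_t^2$, and \eqref{eq:cesaro} applies.
Under (ii), since $\nu_{il}(\tau)\ge n$, it is at most
$n^{-1}\sum_{t\le\sqrt n}\rho_t^2+\max_{\sqrt n<t\le T}\rho_t^2=o_p(1)$.
\end{proof}

\subsection{Zero Regret}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:nuis} hold, together with one
of the following:
\begin{itemize}
\item[(a)] $J=1$, and every moment is active at $\kappa^*$;
\item[(b)] $J=O(1)$, and every observable pair is active at $\kappa^*$;
\item[(c)] the nuisance estimator is strongly consistent.
\end{itemize}
Then $\kappa_T\toP\kappa^*$ and
$\sqrt T(\wh\beta_T-\beta^*)\toD\NM(0,V_*(\kappa^*))$. In particular,
$R_\infty=0$.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$ such that $2K\epsilon$ is below every positive entry of
$\kappa^*$. For $j<J$, call $t_j$ a \emph{mistake} if
$\|\wh k_{t_j}-\kappa^*\|_\infty>\epsilon$. If no mistake precedes $t_j$, where
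$j\le J$, then for every $d$,
\begin{equation}\label{eq:count}
-(K-1)(n+\epsilon t_j)\;\le\;N_d(t_j)-t_j\kappa^*_d\;\le\;n+\epsilon t_j .
\end{equation}
The upper bound follows by induction from $N_d(t_0)=n$ and
Lemma~\ref{lem:track}. It implies the lower bound because the middle terms sum to
zero over $d$. Substituting $n\le N_d(t_j)$ in the lower bound gives
$KN_d(t_j)\ge t_j(\kappa^*_d-K\epsilon)$, and so $\kappa_{t_j}\ge\kappa^*/(2K)$.

Let $\tau$ be the first mistake, or $t_0$ if there is none. No mistake precedes
$\tau$, so $\tau$ is balanced. Every observable pair is clean at $\tau$ by
Lemma~\ref{lem:clean}. Indeed, in case (a) we have $\tau=t_0$ and
$m_{il}(\kappa_\tau)\ge1/K$; in case (b) we have
$m_{il}(\kappa_\tau)\ge m_{il}(\kappa^*)/(2K)>0$; and case (c) is part (ii) of
the lemma. Proposition~\ref{prop:cons} gives
\[
\PP(\text{there is a mistake})
=\PP(\|\wh k_\tau-\kappa^*\|_\infty>\epsilon)\to0 .
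\]
Thus \eqref{eq:count} holds at $t_J=T$ w.h.p., which yields
$\|\kappa_T-\kappa^*\|_\infty\le K(\epsilon+n/T)$. As $\epsilon$ can be
arbitrarily small, $\kappa_T\toP\kappa^*$. In each case Lemma~\ref{lem:clean} now
makes every pair $(i,i)$ clean at $T$, and Proposition~\ref{prop:norm} applies.
\end{proof}

Cases (a), (b), and (c) correspond to Theorems~1, 2, and~3 of GLC. Their formula
for $V_*(\kappa^*)$ inverts the whole matrix $\Omega(\kappa^*)$, so it already
presupposes that every moment is active. Case (c) dispenses with this.

\begin{remark}[Second correction]\label{rem:pairs}
The condition on pairs in (b) is automatic when $\kappa^*$ is interior. GLC do
not state it, but they need it where the proof of their Lemma~2 divides $o_p(1)$
errors by the frequencies $m_{il}(\kappa_t)$. Without it, their Theorem~2 fails
for some query orders (Example~\ref{ex:order}). If each batch is queried in
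random order, the activity conditions in both (a) and (b) can be dropped
(Appendix~\ref{app:shuffle}).
\end{remark}

\section{Conclusion}

Zero regret for both policies follows from the counting bound \eqref{eq:count}
and consistency at the first mistake. The three original theorems differ only in
why the nuisance errors are small on average. Like the original result, ours is
pointwise in the distribution and concerns the limit law, so it does not rank the
two policies. We have not revisited the further results of GLC on
$\epsilon$-greedy sampling, unequal costs, and confidence sequences.

\appendix

\section{Proof of consistency}\label{app:cons}

\begin{proposition}[{\citealp{ds65}}]\label{prop:ds}
Let $(x_t)$ be adapted and square integrable. Put
$Y_t=\sum_{u\le t}(x_u-\E_{u-1}x_u)$ and $Q_t=\sum_{u\le t}\Var_{u-1}x_u$. For
$\alpha,\lambda>0$, with probability at least $1-2/(1+\alpha\lambda)$,
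\[
|Y_t|\le\lambda+\alpha Q_t\quad\text{for all }t.
\]
\end{proposition}

This inequality is elementary.\footnote{Scale so that $\alpha=1$. For $s\ge1$ we
have $1/\max(1,s-x)\le1/s+(x+x^2)/s^2$. If $x$ is centered with variance $v<s$,
the right side has mean $(s+v)/s^2\le1/(s-v)$. Hence
$1/\max(1,1+\lambda+Q_t-Y_t)$, stopped on reaching $1$, is a supermartingale. It
reaches $1$ with probability at most $1/(1+\lambda)$. Apply the same to $-Y$.}
Taking $\lambda=n^{2/3}$ and $\alpha=n^{-1/3}$ shows that, for any random time
$\tau$ and any random variable $\nu\ge n$,
\begin{equation}\label{eq:lln}
Q_\tau=O_p(\nu)\quad\Longrightarrow\quad Y_\tau=o_p(\nu).
\end{equation}

\begin{lemma}[Averages]\label{lem:avg}
Let $a$ be one of the functions in Assumption~\ref{as:smooth}, with mean
$a_*(\theta)$ at $(\theta,\eta^*)$. Let $w_t$ indicate that source $A_t$ reveals
the moments in $a$. If $\tau$ is a random time, $\nu\ge\sum_{t\le\tau}w_t$, and
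$\sum_{t\le\tau}w_t\rho_t^2=o_p(\nu)$, then
\[
\sup_{\theta\in\Theta}\Big|\frac1\nu\sum_{t\le\tau}
w_t\{a(Z_t;\theta,\wh\eta_{t-1})-a_*(\theta)\}\Big|\toP0 .
\]
\end{lemma}

\begin{proof}
Exploration ensures that $\nu\ge n$. For fixed $\theta$, the summands $x_t$
satisfy
\[
|\E_{t-1}x_t|\le\sqrt L\,w_t\rho_t,\qquad \Var_{t-1}x_t\le Cw_t(1+\rho_t^2).
\]
The conditional means sum to $o_p(\nu)$ by Cauchy--Schwarz, and the conditional
variances sum to $O_p(\nu)$. So \eqref{eq:lln} gives convergence at each
$\theta$. It also gives $\sum_{t\le\tau}w_t\Lambda(Z_t)=O_p(\nu)$, so the average
has an $O_p(1)$ Lipschitz constant in $\theta$. Convergence on finite nets
therefore extends to the compact set $\Theta$.
\end{proof}

The matrix $\Omega(\kappa)^{-1}$ blows up when a moment is rarely observed. The
weight $W(\kappa)$ on the per-moment averages does not.

\begin{lemma}[Weights]\label{lem:weights}
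Under Assumption~\ref{as:oracle}(a), the following hold with constants
independent of $\kappa\in\Delta$.
\begin{itemize}
\item[(i)] $\|B(\kappa)\|\le C$ and $W(\kappa)\succeq cD(\kappa)$.
\item[(ii)] If $|\Omega'_{il}-\Omega_{il}(\kappa)|\le\epsilon\,m_{ii}(\kappa)$
for all $i,l$, with $\epsilon\le c$, then $\Omega'$ is invertible on the active
moments and $\|(\Omega')^{-1}D(\kappa)-B(\kappa)\|\le C\epsilon$.
\item[(iii)] $W$ is continuous on $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds $cD\preceq\Omega\preceq CD$ hold at the vertices of $\Delta$, and so
everywhere by linearity. They give $W\succeq D/C$. On the active moments,
$D^{-1}\Omega$ has bounded entries because $m_{il}\le m_{ii}$. Its determinant is
$\det(D^{-1/2}\Omega D^{-1/2})\ge\min(1,c)^M$. By Cramer's rule its inverse $B$
is bounded, which proves (i). The matrix $D^{-1}\Omega'$ is entrywise within
$\epsilon$ of $D^{-1}\Omega$, so a Neumann series gives (ii). For (iii), let
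subscripts $1$ and $2$ denote two allocations. From $\Omega B=D$ we get
\[
W_1-W_2=B_1^\top(D_1-D_2)+(D_1-D_2)B_2-B_1^\top(\Omega_1-\Omega_2)B_2,
\]
so $W$ is Lipschitz by (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
We omit the subscript $\tau$ from estimators. Apply Lemma~\ref{lem:avg} with
$\nu=\nu_{ii}(\tau)$, noting that $w_t^{il}\le w_t^{ii}$. Uniformly in $\theta$,
\begin{equation}\label{eq:unif}
\bar g(\theta)\toP\mu(\theta),\qquad \nabla\bar g(\theta)\toP G(\theta),\qquad
\frac{\wh\Omega_{il}(\theta)-m_{il}(\kappa_\tau)\Gamma_{il}(\theta)}
{m_{ii}(\kappa_\tau)}\toP0 .
\end{equation}
The functions $\mu$, $G$, and $\Gamma$ are Lipschitz by
Assumption~\ref{as:smooth}.

\paragraph{Convergence of $\wh\theta$.}
Suppose that $\theta'$ minimizes $\bar g^\top(W_0+o_p(1))\bar g$, where $W_0$ is
bounded and $W_0\succeq cD(\kappa^*)$ w.h.p. Comparing the objective at $\theta'$
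and at $\theta^*$ gives, by \eqref{eq:unif},
$\mu(\theta')^\top D(\kappa^*)\mu(\theta')\toP0$. Compactness and
Assumption~\ref{as:oracle}(c) then give $\theta'\toP\theta^*$.

Since $\tau$ is balanced, this applies to the first GMM step with
$W_0=D(\kappa_\tau)^2$. Hence $\widetilde\theta\toP\theta^*$, and \eqref{eq:unif}
with Lemma~\ref{lem:weights}(ii) gives
\begin{equation}\label{eq:B}
\wh B:=\wh\Omega(\widetilde\theta)^{-1}D(\kappa_\tau)=B(\kappa_\tau)+o_p(1).
\end{equation}
The second step minimizes $\bar g^\top\wh W\bar g$, where
$\wh W=D(\kappa_\tau)\wh B=W(\kappa_\tau)+o_p(1)$. By
Lemma~\ref{lem:weights}(i) we may take $W_0=W(\kappa_\tau)$, and so
$\wh\theta\toP\theta^*$.

\paragraph{Convergence of $\wh k$.}
If every observable pair is clean, Lemma~\ref{lem:avg} with $\nu=\nu_{il}(\tau)$
gives $\bar\Gamma\toP\Gamma$. Also $\nabla\bar g(\wh\theta)\toP G$ and
$\wh h:=\nabla f(\wh\theta)\toP h$. Lemma~\ref{lem:weights}(ii) with
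$\Omega'=m(\kappa)\odot\bar\Gamma$ then gives
$\sup_\kappa\|\wh F(\kappa)-F(\kappa)\|\toP0$. W.h.p.\ the blocks of $\bar\Gamma$
are positive definite, so Lemma~\ref{lem:weights}(iii) applies to $\bar\Gamma$
too. In that case $\wh V$ is a supremum of continuous functions and attains its
minimum.

By passing to subsequences, we may treat these limits as deterministic. Let
$\wh k\to k$ along a further subsequence. For every $v$,
\[
2h^\top v-v^\top F(k)v=\lim\{2\wh h^\top v-v^\top\wh F(\wh k)v\}
\le\lim\wh V(\kappa^*)=V_*(\kappa^*).
\]
Here we used the continuity of $F$, the minimality of $\wh k$, and the
invertibility of $F(\kappa^*)$, in that order. Taking the supremum over $v$ gives
$V_*(k)\le V_*(\kappa^*)$, so $k=\kappa^*$.
\end{proof}

\section{Proof of asymptotic normality}\label{app:norm}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Put $\xi_T=\sqrt T\,\wh g_T(\theta^*)$.

\paragraph{Removing the nuisance error.}
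Let $g_t^*$ be $g_t(\theta^*)$ with $\eta^*$ in place of $\wh\eta_{t-1}$, and let
$x_t$ be a coordinate of $g_t(\theta^*)-g_t^*$. Its conditional means sum to
$o_p(\sqrt T)$ by Assumption~\ref{as:nuis}(b). Its conditional variances sum to
$Q_T\le L\sum_{t\le T}\rho_t^2=o_p(T)$ by \eqref{eq:cesaro}. For each
$\epsilon>0$, Proposition~\ref{prop:ds} gives
$|Y_T|\le\epsilon\sqrt T+Q_T/(\epsilon^2\sqrt T)$ with probability at least
$1-2\epsilon$. Hence $\xi_T=T^{-1/2}\sum_{t\le T}g_t^*+o_p(1)$.

\paragraph{Removing the adaptivity.}
Generate an i.i.d.\ sequence for each source in advance, and answer each query
with the next unused draw. Then $\sum_tg_t^*=\sum_dS_d(N_d(T))$, where the $S_d$
are independent centered random walks. The increments of $S_d$ have covariance
$\Omega(e_d)$, with $e_d$ the $d$th vertex of $\Delta$. For
$r_d=\lfloor T\kappa_d^*\rfloor$, Kolmogorov's maximal inequality gives
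\[
\PP\Big(\max_{r\ge0,\ |r-r_d|\le\epsilon^3T}\|S_d(r)-S_d(r_d)\|
>\epsilon\sqrt T\Big)\le C\epsilon .
\]
Since $N_d(T)-r_d=o_p(T)$, we may replace $N_d(T)$ by $r_d$ at a cost of
$o_p(\sqrt T)$. The central limit theorem for i.i.d.\ sums now gives
$\xi_T\toD\NM(0,\Omega(\kappa^*))$.

\paragraph{Linearization.}
The time $T$ is balanced, so $\wh\theta\toP\theta^*$, and \eqref{eq:unif} and
\eqref{eq:B} hold at $T$. In particular $\wh W\toP W(\kappa^*)$. W.h.p.\
$\wh\theta$ is interior and satisfies
$\nabla\bar g(\wh\theta)^\top\wh W\bar g(\wh\theta)=0$. Integrating
$\nabla\bar g$ from $\theta^*$ to $\wh\theta$ gives
$\bar g(\wh\theta)=\bar g(\theta^*)+(G+o_p(1))(\wh\theta-\theta^*)$. As
$\sqrt T\,\wh W\bar g(\theta^*)=\wh B^\top\xi_T$, we obtain
\begin{equation}\label{eq:lin}
(F(\kappa^*)+o_p(1))\sqrt T(\wh\theta-\theta^*)=-(G+o_p(1))^\top\wh B^\top\xi_T .
\end{equation}
Put $y_T=\Omega(\kappa^*)^{-1}\xi_T=O_p(1)$. The coordinates of $\xi_T$ that are
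inactive at $\kappa^*$ have limiting variance zero, so
$\xi_T=\Omega(\kappa^*)y_T+o_p(1)=\Omega(\kappa_T)y_T+o_p(1)$. By \eqref{eq:B},
the boundedness of $B$, and the identity $B^\top\Omega=D$,
\[
\wh B^\top\xi_T=D(\kappa_T)y_T+o_p(1)\toD\NM(0,W(\kappa^*)).
\]
Thus \eqref{eq:lin} gives
$\sqrt T(\wh\theta-\theta^*)\toD\NM(0,F(\kappa^*)^{-1})$, and the delta method
finishes the proof.
\end{proof}

\section{Batches in random order}\label{app:shuffle}

Call a batch \emph{shuffled} if each query is drawn uniformly, with fresh
randomness, from those that remain to be made in it. The following lemma can
replace Lemma~\ref{lem:clean} in the proof of Theorem~\ref{thm:main}. This
removes the activity conditions from cases (a) and (b).

\begin{lemma}
Suppose that (i) Assumption~\ref{as:nuis}(a) holds; (ii) $J=O(1)$; and (iii) the
batches are shuffled. Then every observable pair is clean at every random time
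with values in $\{t_0,\dots,t_J\}$.
\end{lemma}

\begin{proof}
Exploration contributes at most $n^{-1}\sum_{t\le t_0}\rho_t^2=o_p(1)$ to
\eqref{eq:clean}. Consider a batch of $S$ queries, of which $q$ reveal the pair.
The number $q$ is known when the batch starts. The batch contributes at most
$\sum_tz_t\rho_t^2$, where $z_t=w_t^{il}/q$ and $0/0=0$. If $t$ is its $r$th time
from the end, then $\E z_t\le1/S$ and $\E[z_t\mid H_{t-1}]\le1/r$. H\"older's
inequality with $\gamma=1+\delta/4$ gives
\[
\E[z_t\rho_t^2]\le(\E z_t)^{1-1/\gamma}(\E[z_t\rho_t^{2\gamma}])^{1/\gamma}
\le S^{1/\gamma-1}r^{-1/\gamma}(\E\rho_t^{2\gamma})^{1/\gamma}.
\]
The sum over $r\le S$ is at most
$\frac{\gamma}{\gamma-1}\max_{t>t_0}(\E\rho_t^{2\gamma})^{1/\gamma}$, which tends
to zero by uniform integrability. There are $O(1)$ batches.
\end{proof}

\section{Counterexamples}

\begin{example}[A rate in probability does not control the bias]\label{ex:bias}
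A single source returns independent $X\sim\NM(0,1)$ and
$U\sim\mathrm{Unif}[0,1]$, so all policies coincide. Let $\psi=X+\eta^2-\theta$
with $\theta,\eta\in[-1,1]$, $\theta^*=\eta^*=0$, and $f(\theta)=\theta$. This
moment is Neyman orthogonal, and $V_*=1$. Take $\wh\eta_0=0$ and
\[
\wh\eta_{t-1}=t^{-1/8}\,\one\{U_{t-1}\le t^{-1/4}\}\qquad(t\ge2).
\]
This estimator is strongly consistent. The remainder defined by GLC is
$R_t=2\wh\eta_{t-1}^2$. It is bounded and equals zero with probability tending to
one, so the printed hypotheses of their Theorems~1--3 hold. However,
$\sum_{t\le T}\wh\eta_{t-1}^2$ has mean $(2+o(1))\sqrt T$ and variance
$O(T^{1/4})$. W.h.p.\ $\wh\beta_T$ is the average of $X_t+\wh\eta_{t-1}^2$.
Therefore $\sqrt T\,\wh\beta_T\toD\NM(2,1)$ and $R_\infty=4$.
\end{example}

\begin{example}[The order can matter when a pair is inactive]\label{ex:order}
Take $I_1=\{1,2\}$, $I_2=\{3,4\}$, and $I_3=\{2,3\}$. Each source returns
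independent $X\sim\NM(0,\mathrm{Id}_4)$ and $U\sim\mathrm{Unif}[0,1]$. Let
$\Theta=[-1,1]^4$, $\theta^*=0$, $\eta^*=0$, $f(\theta)=\sum_i\theta_i$, and
\[
\psi_i=X_i-\theta_i\quad(i\ne3),\qquad
\psi_3=X_3\cos\eta-X_2\sin\eta-\theta_3,\qquad \eta\in[-1,1].
\]
The means do not depend on $\eta$, so there is no bias. Here $G=-\mathrm{Id}$ and
$\Gamma=\mathrm{Id}$. If $\Gamma_{23}=\Gamma_{32}$ is changed to $-\omega$, then
\eqref{eq:V} becomes
\[
V_\omega(\kappa)=\phi(\kappa_1)+\phi(\kappa_2)
-\frac{2\omega\kappa_3}{(1-\kappa_1)(1-\kappa_2)},\qquad
\phi(x)=\frac1x+\frac1{1-x},
\]
with value $\infty$ if $\kappa_1\kappa_2=0$. The unique minimizer of $V_*=V_0$ is
$\kappa^*=(\frac12,\frac12,0)$. Every moment is active there, but the pair
$(2,3)$ is not.

Fix a small $\omega>0$. By the last step of Appendix~\ref{app:cons}, the
minimizers of $V_\omega$ lie near $\kappa^*$, where $V_\omega$ is strictly
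convex. So there is a unique minimizer $\kappa^\dagger$, and
$\kappa_1^\dagger,\kappa_2^\dagger>\frac14$. The derivative of $V_\omega$ at
$\kappa^*$ along $u=(-\frac12,-\frac12,1)$ is $-8\omega$, and $V_\omega=V_0$ on
the face $\kappa_3=0$. Hence $\kappa_3^\dagger>0$.

Call a time $t\ge3$ \emph{marked} if $U_{t-1}\le1/\log t$. Set
$\wh\eta_{t-1}=\arcsin\omega$ at marked times and $0$ otherwise, so that
Assumption~\ref{as:nuis} holds. Explore in cyclic order with
$n=\lfloor\sqrt T\rfloor$, and then collect two equal batches. In the first
batch, place the queries to source~3 at the earliest marked times, filling any
shortfall at the end.

After exploration, $\bar\Gamma_{23}=-(2+o_p(1))\omega/\log T$, and the entries
for all other pairs have errors $O_p(n^{-1/2})$. We have
$k:=\wh k_{t_0}\toP\kappa^*$ and $\phi''(\frac12)=32$. So the derivative of
$\wh V_{t_0}$ at $k$ along $u$ is
\begin{multline*}
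\tfrac12\{\phi'(1-k_2)-\phi'(k_1)\}+(8+o_p(1))\bar\Gamma_{23}+O_p(n^{-1/2})\\
=(16+o_p(1))k_3-(16+o_p(1))\,\omega/\log T .
\end{multline*}
At the minimizer $k$ this derivative is nonnegative, and it is zero if $k_3>0$.
Thus $k_3=(1+o_p(1))\omega/\log T$. The first batch therefore queries source~3 a
total of $(\omega+o_p(1))T/(2\log T)$ times, while it contains
$(1+o_p(1))T/(2\log T)$ marked times. W.h.p.\ all these queries fall at marked
times, and they far outnumber the $n$ exploratory ones.

By \eqref{eq:lln}, at time $t_1$ we have $\wh\theta\toP0$ and
$\bar\Gamma_{23}\toP-\omega$, while the entries for the other pairs remain
consistent. Hence $\wh k_{t_1}\toP\kappa^\dagger$. Since
$N(t_1)/T\toP(\frac14,\frac14,0)$, the second batch can reach this target, and so
$\kappa_T\toP\kappa^\dagger$. The proof of Proposition~\ref{prop:norm} does not
use the optimality of $\kappa^*$, and it applies at $\kappa^\dagger$ by
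Lemma~\ref{lem:clean}(i). We conclude that
$R_\infty=V_*(\kappa^\dagger)-V_*(\kappa^*)>0$.
\end{example}

\end{document}
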